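# DISTORTION OF RLHF BEYOND A SINGLE TURN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning from human feedback (RLHF) is applied to dialogues and tool use, where the policy does not fully control the transcript that users judge. The distortion guarantees known for RLHF assume that it does. Under that assumption, unclipped RLHF without distribution mismatch has distortion linear in the Bradley–Terry temperature $\beta$ at every Kullback–Leibler (KL) budget (Anonymous, 2026). We determine what happens when the assumption is removed. In stochastic environments, the worst-case distortion at budget $\tau$ is $\Theta(\beta+\beta^2/\log(\beta+1/\tau))$. When replies depend on the user, it is infinite for every $\beta$ and every positive budget, and RLHF can select an action that every user finds worthless. We then give repairs that remain exactly optimal when users agree. In stochastic environments, a reward read off a Markov chain that moves to the loser of each comparison has distortion at most $2.5\kappa(\beta)$ over every policy class containing the reference. Here $\kappa(\beta)\sim\beta/2$ is the algorithm-independent lower bound. With user-dependent replies, averaging log odds against the reference gives worst-case distortion exactly $\kappa(\beta)^2$. No exact method improves on this without comparing rare transcripts with one another, while a game that uses those comparisons attains $\kappa(\beta)$.

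## 1 INTRODUCTION

RLHF learns one reward from the pooled comparisons of many users and then maximizes it near a reference policy (Christiano et al., 2017; Ouyang et al., 2022). When users disagree, this reward need not represent their average utility. Gölz et al. (2025) measure the resulting loss by distortion, the factor by which the best feasible policy outperforms the learned one. With one Bradley–Terry comparison per user at temperature $\beta$, no method guarantees less than $\kappa(\beta)=\beta/[2\tanh(\beta/2)]$, and RLHF can be exponentially worse.

Two later results are reassuring. Oko et al. (2026) show that a clipped reward has distortion $O(\beta)$ when the comparison data come from the reference policy. Anonymous (2026) removes the clipping and proves the bound $2.526\,\kappa(\beta)$ at every KL budget. The unclipped reward also recovers the true utility when users agree. On-policy RLHF is therefore both exact for a homogeneous population and within a constant of optimal for a heterogeneous one.

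These results concern a policy that chooses the judged output directly. In a dialogue or a tool-use episode, part of the transcript is written by the environment (Shani et al., 2024). Actions then become lotteries over transcripts, so reward gaps matter even without a KL constraint. The optimal policy is also no longer an exponential tilt of the reference distribution over transcripts, which is the property behind the single-turn proof. If the replies come from the user, they additionally determine which transcripts are compared with which.

We ask whether exactness and linear distortion survive in these environments. Throughout, the data are on-policy, the reward class is unrestricted, and optimization is exact.

### 1.1 Our Contributions

We find that standard RLHF loses its guarantee, and that other exact methods recover it.

- **The distortion of RLHF in interactive environments.** We give matching bounds for stochastic environments at every positive budget (Theorem 1) and show that user-dependent replies make the distortion infinite (Theorem 2). Changing the convex loss does not remove the first failure (Proposition 8).
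- **A scalar reward with linear distortion over every policy class.** The loser-walk reward needs neither clipping nor knowledge of $\beta$. It has distortion at most $2.5\kappa$ in every stochastic environment (Theorem 3).
- **The price of exactness when users reply.** This price is $\kappa^2$ without comparisons between rare transcripts and $\kappa$ with them (Theorem 4).

The table lists worst-case distortions without a KL constraint. Each method is optimal on homogeneous populations in the environments where it is analyzed.

| Method | Single turn | Stochastic environment | User-dependent replies |
|---|---|---|---|
| Unclipped RLHF | $\Theta(\beta)$ (known) | $\Theta(\beta^2/\log\beta)$ | $\infty$ |
| Loser-walk reward | $\le 2.5\kappa$ | $\le 2.5\kappa$ | not analyzed |
| Mean log-odds reward | $\le\kappa^2$ | $\le\kappa^2$ | $\kappa^2$ |
| Log-odds game | $\kappa$ | $\kappa$ | $\kappa$ |

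### 1.2 Related Work

**Distortion of alignment.** Our starting point is Anonymous (2026), and Lemma 5 is a form of that paper's Lemma 3. Gölz et al. (2025) show that Nash learning from human feedback (NLHF; Munos et al., 2024) attains $\kappa$. Alipour & Goyal (2026) prove the bound $2\kappa$ for Borda, and Brodkey et al. (2026) obtain guarantees for overlapping user groups. All of these works treat a single turn. Shani et al. (2024) formulate multi-turn learning from comparisons of whole conversations and prove convergence results. We know of no earlier distortion analysis of that setting.

**Failures of reward fitting.** Gölz et al. (2025) obtain unbounded distortion when the compared pairs follow an arbitrary joint distribution. Theorem 2 exploits the same weakness, but the correlation arises by itself from two independent conversations with the reference policy. Ge et al. (2024) show that loss-minimizing linear rewards can violate unanimity. Our violation occurs with an unrestricted reward.

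**Spectral rankings and log-odds objectives.** The loser walk is Rank Centrality (Negahban et al., 2017) applied to reversed comparisons. Koriyama & Liang (2026) also use Markov chains for alignment. The mean log-odds objective is the logit case of $\Psi$PO (Gheshlaghi Azar et al., 2024), and games with log-odds or other transformed payoffs appear in Ye et al. (2024) and Shi et al. (2025). Our contribution is the distortion analysis of these constructions.

## 2 Population Model and Main Results

We fix one prompt. An interaction is a finite tree whose internal nodes belong to the agent or to the environment. Its leaves are the transcripts $x\in\mathcal X$. A policy $\pi$ chooses an action distribution at each agent node, and $\pi(x)$ is the product of its action probabilities along $x$.

Users have finitely many types $i\sim\mathcal D$, which the policy does not observe. Type $i$ has utilities $u^i\in[0,1]^{\mathcal X}$ and a reply distribution at each environment node. Writing $e^i(x)$ for the product of reply probabilities, transcript $x$ has probability $\pi(x)e^i(x)$ for this type. We discard transcripts that no type can produce. It is convenient to rescale utilities:

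$$v^i_x=\beta u^i_x\in[0,\beta],\qquad U(\pi)=\mathbb E_\pi v^i_x,\qquad \theta(t)=\tanh(t/2)=2\sigma(t)-1,\qquad \kappa=\frac{\beta}{2\theta(\beta)},$$

where $\sigma(t)=1/(1+e^{-t})$ and $\mathbb E_\pi$ averages over the type and the transcript.

**Environments.** We call the environment *stochastic* if $e^i=e$ does not depend on $i$, as with tool calls. In that case we write $\pi_x=\pi(x)e(x)$ for the law of the transcript. If the replies are also deterministic, every law on $\mathcal X$ is attainable, which is the single-turn model. We call the general environment *responsive*.

**Comparison data.** The reference policy $\mu$ gives every action positive probability. A fresh user has two independent interactions with $\mu$ and prefers $x$ to $y$ with probability $\sigma(v^i_x-v^i_y)$ (Bradley & Terry, 1952). Let $w_{xy}$ be the probability of the pair $(x,y)$, and let

$$p_{xy}=\mathbb E\big[\sigma(v^i_x-v^i_y)\mid x,y\big].$$

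**Reward fitting and policy optimization.** RLHF chooses $r\in\mathbb R^{\mathcal X}$ to maximize $\sum_{x,y}w_{xy}p_{xy}\log\sigma(r_x-r_y)$. It returns a maximizer $q$ of $\mathbb E_\pi r$ over

$$\mathcal B(\tau)=\{\pi:\ \mathbb E_\pi\log[\pi(x)/\mu(x)]\le\tau\}.$$

**Distortion.** Let $V=\max_{\pi\in\mathcal B(\tau)}U(\pi)$ and assume $V>0$. The distortion is $V/U(q)$. We write $D(\beta,\tau)$ for its supremum for RLHF over stochastic environments, populations, references and reward maximizers. A population is *homogeneous* if all types share one utility vector. A method is *exact* if it has distortion one on homogeneous populations. RLHF is exact, because the common vector $v$ then maximizes the likelihood.

**Theorem 1** (Stochastic environments)**.** *There are absolute constants $c_1,c_2>0$ such that, for all $\beta\ge2$ and $0<\tau\le\infty$, with $N=\beta+1/\tau$,*

$$c_1\Big(\beta+\frac{\beta^2}{\log N}\Big)\le D(\beta,\tau)\le c_2\Big(\beta+\frac{\beta^2}{\log N}\Big).$$

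Thus the order is $\beta^2/\log\beta$ at each fixed budget. It is linear only when the budget is exponentially small in $\beta$.

**Theorem 2** (Responsive environments)**.** *For every $\beta>0$ and $0<\tau\le\infty$, some responsive instance with three actions and deterministic replies has $V>0$ and $U(q)=0$. For $\tau=\infty$ and any $\eta\in(0,1)$, one can arrange that every user gets utility $u=0$ from the action RLHF selects and $u\ge1-\eta$ from both other actions.*

To state the first repair, consider a stochastic environment and the following Markov chain on $\mathcal X$. From $x$, draw $y\sim\mu$, ask a fresh user to compare the two, and move to the loser. Let $\nu$ be the stationary law, which is unique and positive. The *loser-walk reward* is

$$r^{\rm L}_x=\log(\mu_x/\nu_x).\tag{1}$$

**Theorem 3** (Linear distortion over every policy class)**.** *In a stochastic environment, for every $\beta>0$ and all policies $q,\pi$,*

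$$\mathbb E_q r^{\rm L}\ge\max\{\mathbb E_\mu r^{\rm L},\ \mathbb E_\pi r^{\rm L}\}\quad\Longrightarrow\quad U(\pi)\le\tfrac52\,\kappa\,U(q).$$

*On a homogeneous population, $r^{\rm L}-v$ is constant. Hence maximizing $r^{\rm L}$ over any policy class containing $\mu$, in particular over $\mathcal B(\tau)$, is exact and has distortion at most $2.5\kappa$.*

For responsive environments, put $L_{xy}=\log(p_{xy}/p_{yx})$. Let $G(\pi,\pi')=\mathbb E\,L_{xy}$, where one random user produces $x$ with $\pi$ and $y$ with $\pi'$. The *mean log-odds reward* is $\bar r_x=\mathbb E[L_{xy}\mid x]$ under the comparison distribution. An equilibrium of the *log-odds game* is a policy $q\in\mathcal B(\tau)$ with $G(q,\pi)\ge0$ for all $\pi\in\mathcal B(\tau)$.

**Theorem 4** (The price of exactness)**.** *Let $\beta>0$.*

*(a) In every responsive environment and at every budget, maximizing $\bar r$ is exact and has distortion at most $\kappa^2$.*

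*(b) Let $\tau=\infty$ and $D_0<\kappa^2$. There is a responsive environment with three actions, reference $(1-2\varepsilon,\varepsilon,\varepsilon)$, and two populations independent of $\varepsilon$, one of them homogeneous, with the following property as $\varepsilon\downarrow0$. Suppose a learner sees $o(\varepsilon^{-2})$ comparisons and its expected utility tends to the optimum on the homogeneous population. Then its distortion on the other population tends to a limit above $D_0$. So does the distortion of $\bar r$.*

*(c) In every responsive environment and at every budget, the log-odds game has an equilibrium. Every equilibrium has distortion at most $\kappa$, and distortion one on homogeneous populations.*

The constant in (c) cannot be improved, already in a single turn (Gölz et al., 2025, Theorem 3).

**Proof overview.** The upper bounds all rest on one inequality between utilities and comparison margins. For the likelihood fit, Section 3 shows that a reward gain certifies only a fraction of order $(\log N)/\beta$ of that gain in utility. Section 4 shows that the loser-walk reward is itself a log odds, which removes this loss. Section 5 gives the lower bounds for RLHF, and Section 6 proves Theorem 4.

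## 3 From Rewards to Utility

### 3.1 Margins and Utility

For $-1<s<1$, define the convex function $\chi(s)=\max\{2s,\ 2\operatorname{artanh}s\}$.

**Lemma 5** (Utility bounds; after Anonymous, 2026)**.** *For $a,b\in[0,\beta]$ and $s=\theta(a-b)$,*

$$2\theta(b)+\chi(s)\le a\le2\kappa\,[2\theta(b)+s],\qquad s\ge-\theta(b),\qquad 2\theta(b)\ge b/\kappa .$$

*Proof.* Concavity gives $t/\kappa\le2\theta(t)\le t$ on $[0,\beta]$, and monotonicity gives $s\ge-\theta(b)$. If $a\ge b$, then $\chi(s)=a-b$, which yields the lower bound on $a$. Also $a=b+(a-b)\le2\kappa[\theta(b)+s]$. If $a<b$, then $2\theta(b)+\chi(s)=2\theta(b)-2\theta(b-a)\le a$, because $\theta'\le1/2$. Finally $a\le b\le2\kappa\theta(b)$ and $\theta(b)+s\ge0$. □

For the rest of this section and the next, the environment is stochastic. For any law $\zeta$ on $\mathcal X$, put

$$f_x=\mathbb E_i v^i_x,\qquad s^\zeta_x=\sum_y\zeta_y(2p_{xy}-1),\qquad Q_\zeta=\mathbb E_{i,\,y\sim\zeta}\,\theta(v^i_y).$$

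Averaging Lemma 5 and applying Jensen's inequality gives

$$2Q_\zeta+\chi(s^\zeta_x)\le f_x\le2\kappa\,(2Q_\zeta+s^\zeta_x),\qquad s^\zeta_x\ge-Q_\zeta.\tag{2}$$

### 3.2 The Upper Bound for the Likelihood Fit

Normalize the likelihood fit by $\min r=0$, and let $F(t)=\sum_y\mu_y\sigma(t-r_y)$. The likelihood equations (Appendix A) state that

$$s^\mu_x=2F(r_x)-1.\tag{3}$$

This is the familiar link with Borda scores (Siththaranjan et al., 2024). The smallest score is $s_0=2F(0)-1=-\mathbb E_\mu\theta(r)$.

**Lemma 6** (Range)**.** *In a stochastic environment, $\max r-\min r\le\beta$.*

Oko et al. (2026, Section 4.2) use a bound of this kind. Appendix B gives a self-contained proof.

By (2) and (3), the utility certified by a reward of $t$ is measured by

$$W(t)=\chi(2F(t)-1)-2s_0 .$$

A policy can randomize between high and low rewards, so we need affine lower bounds on $W$. They give the next lemma (Appendix C).

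**Lemma 7** (Certified utility)**.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $\beta\ge2$ and $0<\tau\le\infty$, let $q$ be an RLHF policy, and put $\rho=\mathbb E_qr$. Then either $V\le9U(q)$ or*

$$\mathbb E_qW(r)\ge c\,\min\{1,\beta^{-1}\log N\}\,\min\{\rho,1\}.$$

*Proof of the upper bound in Theorem 1.* Let $\gamma=Q_\mu+s_0$, which is nonnegative by (2). The lower bound in (2) gives

$$U(q)\ge2\gamma+\mathbb E_qW(r).$$

Since $\theta'\le1/2$, we have $s^\mu_x\le s_0+r_x/2$ and $-s_0\le\mathbb E_\mu r/2\le\rho/2$. The upper bound in (2) becomes $f_x\le2\kappa(2\gamma+\rho/2+r_x/2)$. Every feasible policy has mean reward at most $\rho$, and $V\le\beta\le2\kappa$. Therefore

$$V\le2\kappa\,(2\gamma+\min\{\rho,1\}).$$

By Lemma 7, the distortion is at most $9$ or at most $(2\kappa/c)\max\{1,\beta/\log N\}$. Finally, $\kappa\le\beta$ for $\beta\ge2$. □

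## 4 The Loser-Walk Reward

Stationarity of $\nu$ means that

$$\nu_x\sum_y\mu_yp_{xy}=\mu_x\sum_y\nu_yp_{yx}\qquad(x\in\mathcal X).\tag{4}$$

This differs little from the usual fit. Write $x^+$ and $x^-$ for the winner and loser of a comparison. Both rewards solve

$$\mathbb E\big[\Omega\cdot(\mathbf 1_{x^+=x}-\mathbf 1_{x^-=x})\big]=0\qquad(x\in\mathcal X).$$

The likelihood uses the weight $\Omega=e^{-r_{x^+}}/(e^{-r_{x^+}}+e^{-r_{x^-}})$, and the loser walk keeps only its numerator.

*Proof of Theorem 3.* Write $r=r^{\rm L}$. On a homogeneous population, $e^{-v_x}p_{xy}=1/(e^{v_x}+e^{v_y})$ is symmetric. Hence $\nu\propto\mu e^{-v}$ solves (4), and $r-v$ is constant.

**The reward is a log odds.** In general, (4) reads $e^{r_x}=(1+s^\mu_x)/(1-s^\nu_x)$. With $\theta_x=\theta(r_x)$, this rearranges to

$$\theta_x=\sigma(-r_x)\,s^\mu_x+\sigma(r_x)\,s^\nu_x=s^{\zeta(x)}_x,\qquad \zeta(x)=\sigma(-r_x)\,\mu+\sigma(r_x)\,\nu .$$

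So $r_x$ is exactly the log odds that $x$ beats an opponent drawn from $\zeta(x)$. We apply (2) with this law. Put

$$S=Q_\mu+Q_\nu,\qquad\Delta=Q_\mu-Q_\nu\in(-1,1),\qquad z=\frac S{2-\Delta}\in[0,1).$$

Then $2Q_{\zeta(x)}=S-\Delta\theta_x=2z-\Delta(\theta_x+z)$. The last inequality in (2) gives $\theta_x\ge-z$, that is, $r_x\ge-2\operatorname{artanh}z$.

**Two affine bounds.** We have $\chi(\theta_x)=\max\{2\theta_x,r_x\}$ and $0\le\theta_x+z\le(\chi(\theta_x)+2z)/2$. With $\Delta_+=\max\{\Delta,0\}$, (2) gives

$$f_x\ge2z+\chi(\theta_x)-\Delta(\theta_x+z)\ge(1-\Delta_+/2)(2z+r_x).$$

Since $\theta'\le1/2$, we also have $\theta_x+z\le r_x/2+\operatorname{artanh}z$. Thus (2) gives

$$\frac{f_x}{2\kappa}\le z+(1-\Delta)(\theta_x+z)\le z+(1-\Delta)\Big(\frac{r_x}2+\operatorname{artanh}z\Big).$$

Let $\rho=\mathbb E_qr$. It is nonnegative because $\mathbb E_\mu r=\mathrm{KL}(\mu\|\nu)\ge0$. Writing $U=U(q)$ and $T=U(\pi)/(2\kappa)$, we obtain

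$$U\ge(1-\Delta_+/2)(2z+\rho),\qquad T\le z+(1-\Delta)(\rho/2+\operatorname{artanh}z).\tag{5}$$

**Comparing the bounds.** We must show $T\le\frac54U$. Since $T\le\theta(\beta)<1$, we may assume $U<4/5$.

Suppose $\Delta\ge0$. Then $U\ge S+(1-\Delta/2)\rho$, so $\Delta\le S\le U<4/5$. Consequently $z\le U$ and $z\le2/3$, and the latter implies $\operatorname{artanh}z\le\frac54z$. By (5),

$$T\le S+(1-\Delta)\rho/2+(\operatorname{artanh}z-z)\le U+U/4 .$$

Suppose $\Delta<0$. Then $U\ge2z+\rho$, so $z<2/5$ and $\operatorname{artanh}z\le1.06z$. The lower bound on $r$ gives $\nu_x\le\mu_x(1+z)/(1-z)$, and hence $(1-z)Q_\nu\le(1+z)Q_\mu$. This says $-\Delta\le zS=z^2(2-\Delta)$, so $-\Delta\le2z^2/(1-z^2)\le8/21$. By (5),

$$T\le\Big(1+1.06\cdot\frac{29}{21}\Big)z+\frac{29}{42}\rho\le\frac54(2z+\rho)\le\frac54U.\qquad\square$$

The first step and (2) also give $r^{\rm L}_x\le f_x$. The loser-walk reward therefore never overstates the mean utility of a transcript.

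## 5 Lower Bounds with Three Actions

### 5.1 A Stochastic Environment

**Mechanism.** The reference produces a worthless outcome almost always and an ideal outcome rarely. Win scores are nearly constant between the rewards of these two. A modest outcome that occasionally ties with the ideal one is therefore placed near the top, and its reward overstates its utility by a factor of order $\beta/\log N$. A polarizing outcome has its utility understated by a factor of order $\beta$. A lottery dilutes the first outcome until it only just beats the second, so the two errors multiply.

*Proof of the lower bound in Theorem 1.* Single-turn instances give $D(\beta,\tau)\ge\kappa\ge\beta/2$ at every positive budget (Anonymous, 2026, Equation (7)). This suffices if $6\log N>\beta$. Assume $6\log N\le\beta$, which forces $N\ge\beta>16$.

The agent chooses once among $O,A,B$. The reference is $(1-2\varepsilon,\varepsilon,\varepsilon)$, with $\varepsilon=e^{-2\beta}\le N^{-12}$.

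| Action | Outcome | Probability | Scaled utility $v$ |
|---|---|---|---|
| $O$ | $g$ | $N^{-4}$ | $\beta$ for all users |
| $A$ | $x$ | $8/\beta$ | $\beta$ for a fraction $1/\beta$ of users, $6\log N$ for the rest |
| $B$ | $y$ | $1$ | $\beta$ for half of the users, $0$ for the rest |

With the remaining probability, $O$ and $A$ produce a null outcome of utility zero. By (3), the two null transcripts share the smallest reward, which we set to zero. Their total reference mass is $\mu_0\ge0.99$, and $\mu_g\ge N^{-4}/2$.

The likelihood equations equate the fitted and true probabilities that a transcript loses to a reference opponent, and likewise that it wins. Self-comparisons cancel. Keeping one term on the fitted side, the losses of $g$, the losses of $x$ and the wins of $y$ give

$$\mu_0\sigma(-r_g)\le\mu_0e^{-\beta}+2\varepsilon,\qquad \mu_g\sigma(r_g-r_x)\le N^{-6}+\mu_g\Big(1-\frac1{2\beta}\Big)+\varepsilon,\qquad \mu_0\sigma(r_y)\le\tfrac34\mu_0+1-\mu_0 .$$

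The first implies $\sigma(-r_g)\le2e^{-\beta}$, so $r_g\ge\beta-\log4$. The second implies $\sigma(r_x-r_g)\ge1/(2\beta)-4N^{-2}\ge1/(4\beta)$, so $r_x\ge\beta-\log(16\beta)\ge\beta/2$. The third implies $r_y\le2$. Together with Lemma 6, the mean rewards of the actions satisfy $R_A\ge4$ and $0\le R_O,R_B\le2$.

The RLHF policy is either the point mass on $A$ or a tilt $q(a)\propto\mu(a)e^{\lambda R_a}$ with $\lambda>0$ (Appendix A). For a tilt, $q(B)\le\varepsilon e^{2\lambda}$ and $q(B)\le q(B)/q(A)\le e^{-2\lambda}$. In both cases $q(B)\le\sqrt\varepsilon\le N^{-6}$.

Let $h$ be the largest probability that a feasible policy gives to $B$. By symmetry, $q(A)\le h$. Mixing $\mu$ with the point mass on $B$ shows $h\ge\min\{1,\tau/(2\beta)\}\ge N^{-2}$. Hence $V\ge h\beta/2$, while

$$U(q)\le\beta N^{-4}+\frac{8h}\beta(6\log N+1)+\beta N^{-6}\le\frac h\beta(48\log N+10).$$

The distortion is at least $\beta^2/(104\log N)$. □

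Other convex losses do no better. Consider minimizing $\mathbb E\,\varphi(r_{x^+}-r_{x^-})$, where $\varphi$ is convex and differentiable with $\varphi'<0$. The fit recovers the log odds of an isolated pair exactly when $\varphi'(-t)=e^t\varphi'(t)$. The logistic loss and $e^{-t/2}$ are examples.

**Proposition 8.** *For every such loss with $\varphi'(-t)=e^t\varphi'(t)$, the worst-case distortion in stochastic environments at $\tau=\infty$ is $\Omega(\beta^2/\log\beta)$, uniformly in $\varphi$.*

The proof is in Appendix D.

### 5.2 A Responsive Environment

**Mechanism.** Different users produce different transcripts, so the comparisons can form a long path along which the reward keeps decreasing. An action that hides the user's type is fitted to a quantile of these rewards. The other actions are evaluated by their mean, which can be far lower.

*Proof of Theorem 2.* The actions are $A,B_0,B_1$, with reference probabilities $\varepsilon,(1-\varepsilon)/2,(1-\varepsilon)/2$. Action $A$ ends the interaction and gives every user utility zero. The other transcripts are $z_0,\dots,z_n$, where $z_j$ begins with $B_{j\bmod2}$.

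Type $i\in\{1,\dots,n\}$ replies deterministically so that the two actions $B_0,B_1$ produce $z_{i-1}$ and $z_i$, in the order fixed by parity. This type has utility $u=1$ for $z_{i-1}$ and $u=1-\eta$ for $z_i$. Put $\alpha=\sigma(-\beta)/2$. Type $1$ has probability $1-\alpha$, and the other types share $\alpha$ equally.

Fix $n\ge2$, normalize $r_{z_0}=0$, and let $\varepsilon\downarrow0$. The fitted rewards stay bounded (Appendix A), so consider any limit point. Summing the likelihood equations of $z_i,\dots,z_n$ leaves only the pair $\{z_{i-1},z_i\}$ in the limit. Hence $r_{z_i}=-i\beta\eta$, and both $B_0$ and $B_1$ have mean reward at most $-\alpha\beta\eta n/2$.

Let $z$ be the transcript that a random user produces from a uniform choice between $B_0$ and $B_1$. The likelihood equation of $A$ gives

$$2\alpha=\sigma(-\beta)\le\mathbb E\,\sigma(-v^i_z)=\mathbb E\,\sigma(r_A-r_z)\le\sigma(r_A+\beta\eta)+\alpha .$$

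Thus $r_A\ge\log\alpha-\beta$, whatever the value of $n$. Choose $n$ with $\alpha\beta\eta n/2>\beta-\log\alpha$. For all small $\varepsilon$, action $A$ then has the strictly largest mean reward. This proves the case $\tau=\infty$.

For finite $\tau$, fix such an $\varepsilon<1/3$ and add a type that leaves with utility zero before the agent acts. Its transcript is compared only with itself, so the other rewards do not change. Give the original types total probability at most $\tau/\log(1/\varepsilon)$. Every policy is then feasible, and RLHF again selects $A$. □

## 6 Exact Methods for Responsive Environments

*Proof of Theorem 4(a) and (c).* Given two transcripts from one user, the posterior probability of type $i$ is proportional to $\mathcal D(i)e^i(x)e^i(y)$. It does not depend on the policies that produced them. Applying Lemma 5 and Jensen's inequality under this posterior gives

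$$L_{xy}\le\chi(2p_{xy}-1)\le\mathbb E\big[v^i_x-v^i_y/\kappa\mid x,y\big].$$

Averaging yields, for all policies,

$$G(\pi,\pi')\le U(\pi)-U(\pi')/\kappa.\tag{6}$$

The function $G$ is antisymmetric. On a homogeneous population it equals $U(\pi)-U(\pi')$.

For (a), the law of the reference opponent given $x$ does not depend on the policy that produced $x$. Hence $\mathbb E_\pi\bar r=G(\pi,\mu)$, which proves exactness. A maximizer $q$ satisfies $G(q,\mu)\ge\max\{0,G(\pi,\mu)\}$ for every feasible $\pi$. Using (6) for $(\mu,\pi)$, then $\kappa\ge1$, then (6) for $(q,\mu)$,

$$U(\pi)\le\kappa\,[U(\mu)+G(\pi,\mu)]\le\kappa^2\,[U(\mu)/\kappa+G(q,\mu)]\le\kappa^2U(q).$$

For (c), the vectors $(\pi(x))_x$ form a compact convex set, since a mixture of history-dependent policies is realized by one such policy. The KL divergence is convex in these vectors and $G$ is bilinear. The minimax theorem and antisymmetry give an equilibrium $q$. By (6), $0\le G(q,\pi)\le U(q)-U(\pi)/\kappa$ for every feasible $\pi$. On a homogeneous population, the equilibrium condition reads $U(q)\ge U(\pi)$. □

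*Proof of Theorem 4(b).* Choose $0<b<\beta$ and $\eta>0$ so that $k=\kappa(b)$ satisfies $k^2/(1+\eta)>D_0$. For small $\alpha>0$, put $d=(1+\eta)\alpha b/k$. The actions are $O,A,B$, of which $O$ is the common one. Only $B$ receives a reply. The first population is as follows.

| Probability | Reply to $B$ | $v_O$ | $v_A$ | $v$ after $B$ |
|---|---|---|---|---|
| $\alpha$ | no | $b$ | $0$ | $0$ |
| $k\alpha$ | yes | $0$ | $d$ | $b$ |
| $1-\alpha-k\alpha$ | yes | $0$ | $d$ | $0$ |

Here $U(B)/U(A)\ge k\alpha b/d=k^2/(1+\eta)$. Let $\lambda_x=L_{xO}$. Since $\theta(b)=b/(2k)$,

$$\lambda_A=2\operatorname{artanh}[(1-\alpha)\theta(d)-\alpha\theta(b)]=\frac{\eta\alpha b}k+O(\alpha^2),\qquad\lambda_{\rm no}=-b,\qquad\lambda_{\rm yes}=2\operatorname{artanh}\frac{\alpha b}{2(1-\alpha)}.$$

The mean of $\lambda$ under $B$ is $\alpha\lambda_{\rm no}+(1-\alpha)\lambda_{\rm yes}=O(\alpha^3)$, and $\lambda_O=0$. Fix $\alpha$ so small that $A$ has the strictly largest mean of $\lambda$, and that $d$ and every $b+\lambda_x$ lie in $[0,\beta]$.

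The second population has the same types and replies, with common utility $v_x=b+\lambda_x$. Its unique optimal action is $A$. Comparisons involving $O$ have the same law under both populations, and all other comparisons together have probability $4\varepsilon^2$. Samples of size $o(\varepsilon^{-2})$ are therefore within total variation $o(1)$.

A learner that approaches the optimum on the second population plays $A$ with probability tending to one. It must then do the same on the first, where its distortion tends to $V/U(A)>D_0$. Finally, $\bar r_x\to\lambda_x$ as $\varepsilon\downarrow0$, so $\bar r$ also selects $A$. □

**What exactness costs and buys.** The hypothesis of (b) can be met, since the three values $\lambda_x$ are learned once the sample size is much larger than $1/\varepsilon$.

If exactness is dropped, comparisons against the reference suffice for linear distortion. Let $M(\pi)$ be the mean of $\theta(v^i_x-v^i_y)$ when $\pi$ faces $\mu$, and let $Q=\mathbb E_\mu\theta(v^i_y)$. Lemma 5 gives $2Q+2M(\pi)\le U(\pi)\le2\kappa[2Q+M(\pi)]$. Since $M(\mu)=0$, maximizing the win rate has distortion at most $2\kappa$ in every responsive environment.

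That method can lose a factor of $\kappa$ when all users agree, and so can NLHF. To see this, replace the minority in Proposition 6 of Anonymous (2026) by chance. The common action is worthless, a second action yields $v=\beta$ with probability $p$ and zero otherwise, and a third yields $v=(1+\eta)p\beta/\kappa$ surely. For small $p$ and then small $\varepsilon$, the third action beats both others and has the highest win rate. Both methods select it and lose a factor $\kappa/(1+\eta)$.

## 7 Conclusion

The linear distortion of on-policy RLHF depends on the policy controlling the judged output. Chance raises the order to $\beta^2/\log\beta$, and user-dependent replies make the distortion infinite. Both failures can be repaired without giving up exactness, by the loser-walk reward in the first case and the log-odds game in the second. Our guarantees concern one prompt and population comparisons, and our lower bounds use actions that are rare under the reference. We have not run experiments. It remains to understand how the loser-walk reward behaves with finite samples and function approximation.

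## A Likelihood Equations and Policy Optimization

The comparison graph joins $x$ and $y$ when $w_{xy}>0$. Since $\sigma(-\beta)\le p_{xy}\le\sigma(\beta)$, each edge contributes a strictly concave function of $r_x-r_y$ that tends to $-\infty$ in both directions. A maximizer therefore exists and is unique up to a constant on each component. All transcripts of one type lie in one component, so these constants do not affect the choice of policy. The first-order conditions are

$$\sum_yw_{xy}\,[p_{xy}-\sigma(r_x-r_y)]=0\qquad(x\in\mathcal X).\tag{7}$$

In a stochastic environment, $w_{xy}=\mu_x\mu_y$, which gives (3).

The summands in (7) are antisymmetric, so summing over a set of transcripts leaves only the edges that cross its boundary. Suppose two consecutive reward values within a component differed by more than $\beta$. Summing (7) over the transcripts above this gap would leave a nonempty sum of negative terms, which is impossible. The reward range on a component is thus at most $|\mathcal X|\beta$.

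Finally, consider one decision with mean rewards $R_a$ and a unique best action $A$. If $\tau\ge-\log\mu(A)$, the optimum is the point mass on $A$. Otherwise, for $\tau>0$, continuity gives $\lambda>0$ such that $q\propto\mu e^{\lambda R}$ has $\mathrm{KL}(q\|\mu)=\tau$. The identity $\lambda(\mathbb E_qR-\mathbb E_\pi R)=\tau-\mathrm{KL}(\pi\|\mu)+\mathrm{KL}(\pi\|q)$ shows that $q$ is the unique optimum.

## B Proof of Lemma 6

Order the transcripts so that $r_1\le\dots\le r_m$, with $m\ge2$.

**A monotone test vector.** Put $c_{xy}=\mu_x\mu_y\theta'(r_x-r_y)$, $d_x=\sum_yc_{xy}$ and $K_{xy}=c_{xy}/d_x$. The matrix $K$ is positive and stochastic, with stationary law proportional to $d$. Because $\log\theta'$ is concave, $K_{x'y}/K_{xy}$ is nondecreasing in $y$ whenever $x'\ge x$. The rows of $K$ are thus stochastically ordered, and $K$ maps nondecreasing vectors to nondecreasing vectors.

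The vector $\phi_x=\mathbf 1_{x=m}/d_m-\mathbf 1_{x=1}/d_1$ is nondecreasing and has stationary mean zero. Hence $g=\sum_{k\ge0}K^k\phi$ converges, is nondecreasing, and satisfies

$$\sum_yc_{xy}(g_x-g_y)=\mathbf 1_{x=m}-\mathbf 1_{x=1}.\tag{8}$$

**An ordered maximizer.** Define $\Gamma(z)=\sum_{x,y}\mu_x\mu_y(g_x-g_y)\theta(z_x-z_y)$. By (3), $\Gamma(r)=\mathbb E_i\Gamma(v^i)$. So a maximizer $z$ of $\Gamma$ over $[0,\beta]^m$ has $\Gamma(z)\ge\Gamma(r)$.

Let $\Psi(a,t)=\sum_y\mu_y(a-g_y)\theta(t-z_y)$. Replacing $z_x$ by $t$ changes $\Gamma$ by $2\mu_x[\Psi(g_x,t)-\Psi(g_x,z_x)]$, because the term $y=x$ has coefficient zero. Therefore $\Psi(g_x,z_x)\ge\Psi(g_x,z_{x'})$ for all $x,x'$. Adding this to the same inequality with $x,x'$ exchanged gives

$$(g_x-g_{x'})\sum_y\mu_y\,[\theta(z_x-z_y)-\theta(z_{x'}-z_y)]\ge0 .$$

Thus $g_x>g_{x'}$ implies $z_x\ge z_{x'}$. It also implies $r_x\ge r_{x'}$.

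**Concavity.** For each pair with $g_x>g_y$, both $z_x-z_y$ and $r_x-r_y$ lie in $[0,\infty)$, where $\theta$ is concave. The tangent inequality and (8) give

$$0\le\Gamma(z)-\Gamma(r)\le\sum_{x,y}c_{xy}(g_x-g_y)\,[(z_x-r_x)-(z_y-r_y)]=2\,[(z_m-z_1)-(r_m-r_1)].$$

Hence $r_m-r_1\le z_m-z_1\le\beta$. □

## C Proof of Lemma 7

Throughout, $0\le t\le\beta$, which covers all rewards by Lemma 6. Put $\ell=\log\beta$ and $E(t)=-\log(1-F(t))\ge F(t)$. Recall that $\mathbb E_\mu r\le\rho$.

**A pointwise bound.** For $b\ge0$,

$$\frac{\sigma(-b)}{\sigma(t-b)}=e^{-t}+(1-e^{-t})\sigma(-b)\le\frac{1+e^{-t}}2 .$$

Writing $F=F(t)$, this gives $4[F-F(0)]\ge2(1-e^{-t})F$. Moreover,

$$W(t)=4[F-F(0)]+[\chi(2F-1)-(4F-2)],$$

and the second bracket is nonnegative. Hence $W(t)\ge(1-e^{-t})[\chi(2F-1)+2-2F]$.

The last factor equals $2F$ if $F\le1/2$, and $E(t)+\log F+2(1-F)$ otherwise. It is at least $E(t)$ in both cases, because $-\log(1-a)\le2a$ on $[0,1/2]$. Therefore

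$$W(t)\ge\frac t{1+t}\,E(t).\tag{9}$$

**Large mean reward.** For $a\le\beta$, we have $\sigma(a)\ge(a+1+\ell)/(4\beta)$. Indeed, for $a\ge0$ the right side is at most $1/2$, and for $a<0$ we use $\sigma(a)\ge e^{a+\ell}/(4\beta)$. Averaging gives $F(t)\ge(t-\rho+1+\ell)/(4\beta)$.

Let $t'=t-\rho+\min\{\rho,\ell\}\le t$. If $t'\ge0$, then (9) yields $W(t)\ge\frac{t'}{1+t'}\cdot\frac{1+t'}{4\beta}=t'/(4\beta)$. The bound $W(t)\ge t'/(4\beta)$ is trivial if $t'<0$. Thus

$$\mathbb E_qW(r)\ge\frac{\min\{\rho,\ell\}}{4\beta}.\tag{10}$$

This proves the lemma on any bounded range $2\le\beta\le\beta_0$. From now on, $\beta$ exceeds a sufficiently large absolute constant. If $\rho\ge\ell/2$, then (10) is at least $\ell/(8\beta)$.

**Small mean reward.** Suppose $\rho<\ell/2$. We claim that $E(t)\ge(1+t)\ell/(8\beta)$.

Jensen's inequality gives $F(t)\ge\frac12\mathbb E_\mu e^{-r}\ge1/(2\sqrt\beta)$. This proves the claim when $1+t\le4\sqrt\beta/\ell$.

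Otherwise $t\ge\beta^{1/4}(1+\ell/2)$, since $\beta$ is large. For $b\ge0$, we have $\sigma(b-t)\le(1+b)/t$. This is trivial for $b\ge t$, and for $b<t$ it follows from $\sigma(b-t)\le1/(1+t-b)$. Hence $1-F(t)\le(1+\rho)/t\le\beta^{-1/4}$, so $E(t)\ge\ell/4$. This proves the claim.

By (9), $W(t)\ge t\ell/(8\beta)$. Combining the two ranges of $\rho$ gives

$$\mathbb E_qW(r)\ge\frac{\ell}{8\beta}\min\{\rho,1\}.$$

If $\tau>\beta^{-4}$, then $\log N\le5\ell$ and the lemma follows.

**Small budgets.** Let $\tau\le\beta^{-4}$. The triangle inequality and $\sum_x(\sqrt{\pi_x}-\sqrt{\mu_x})^2\le\mathrm{KL}(\pi\|\mu)$ give

$$\big|\sqrt{U(\pi)}-\sqrt{U(\mu)}\big|\le\sqrt{\beta\tau}\qquad(\pi\in\mathcal B(\tau)).$$

If $U(\mu)\ge4\beta\tau$, this implies $V\le9U(q)$.

Otherwise, $\mathbb E_\mu\theta(r)=-s_0\le Q_\mu\le U(\mu)/2\le2\beta\tau\le\sqrt\tau/4$. Put $t_0=\frac12\log(1/\tau)$ and $t_1=\min\{t,t_0\}$. The increase of $\sigma$ over an interval of length $b$ is at most $\theta(b)$, so

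$$1-F(t)\le\sigma(-t)+\mathbb E_\mu\theta(r)\le\tfrac12e^{-t/2}+\tfrac14e^{-t_0}\le\tfrac34e^{-t_1/2}.$$

Therefore $E(t)\ge(1+t_1)/4\ge\frac14(1+t)\min\{1,t_0/\beta\}$. By (9), $\mathbb E_qW(r)\ge\frac14\rho\min\{1,t_0/\beta\}$. Since $N\le\tau^{-2}$, we have $t_0\ge\frac14\log N$, which completes the proof. □

## D Proof of Proposition 8

Put $\psi=-\varphi'$ and $\omega(t)=\psi(t)+\psi(-t)$, an even positive function. Any minimizer of the loss satisfies $\sum_k\mu_kH(r_j-r_k,p_{jk})=0$ for every transcript $j$, where

$$H(t,p)=p\,\psi(t)-(1-p)\,\psi(-t)=\omega(t)\,[p-\sigma(t)].$$

The first form shows that $H$ is continuous and nonincreasing in $t$. The second shows that the arguments of Appendix A for existence and for bounded reward gaps still apply.

Let $\beta$ exceed a large absolute constant. Put $K=\omega(\beta-2)/\omega(2)$ and $\alpha=\min\{\beta^{-2},\beta^4/K\}$. Use the actions of Section 5.1. Now $O$ yields $g$ with probability $\alpha$, and $y$ has utility $v=\beta/2$ for half of the users and zero for the rest. Thus $V\ge\beta/4$. Action $A$ is specified below.

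Give the null transcript of $O$, denoted $0$, reward zero. Let $\varepsilon\downarrow0$ and take any limit point of the fitted rewards. It has $r_g=\beta$, and the reward of each rare transcript $j$ is a zero of the nonincreasing function

$$\Phi_j(t)=(1-\alpha)H(t,p_{j0})+\alpha H(t-\beta,p_{jg}).$$

A rare null transcript has reward zero, since both terms have the sign of $-t$. Also

$$\Phi_y(2)/\omega(2)\le(1-\alpha)\big(\tfrac34-\sigma(2)\big)+\beta^4e^{-\beta/2}<0 .$$

Hence $R_B<2$, and $R_O=\alpha\beta<2$. It remains to choose $A$ with $R_A>2$ and small utility.

If $K\le\beta^6$, then $\alpha=\beta^{-2}$. Take $A$ from Section 5.1 with $N=\beta$. Since $\omega$ is even,

$$\Phi_x(\beta/2)/\omega(\beta/2)\ge-\beta^{-6}+\beta^{-2}\Big(\frac1{2\beta}-e^{-\beta/2}\Big)>0 .$$

Thus $r_x>\beta/2$ and $R_A>4$, while $U(A)\le8(6\log\beta+1)/\beta$.

If $K>\beta^6$, then $\alpha K=\beta^4$. Let $A$ yield $x$ surely, with $v_x=\beta$ for a fraction $\beta^{-2}$ of users and zero for the rest. Then

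$$\Phi_x(2)/\omega(2)\ge-1+\beta^4\Big(\frac1{2\beta^2}-e^{2-\beta}\Big)>0 .$$

Thus $R_A>2$, while $U(A)=1/\beta$.

In both cases, the fitted reward selects $A$ for all small $\varepsilon$, and the distortion is $\Omega(\beta^2/\log\beta)$. □
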